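# Changes in the rate of a telegraph process hidden between the observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A telegraph process with a time-dependent switching rate, bounded by $L$, is observed at the multiples of a step $\Delta$. We ask how much of a change in the rate can be hidden between two consecutive observations. No change is hidden completely, however short or oscillating. In the worst case, the fraction of the information that survives sampling is $\exp\{-2L\Delta+O(\sqrt{L\Delta})\}$. In the first and last sampling intervals it is $\exp\{-4L\Delta+O(\sqrt{L\Delta})\}$. The proof rests on a stability theorem, with a subexponential Lipschitz constant, for the recovery of a Dirac potential from its transfer matrix. As an application, we obtain the minimax exponent for locating periodic change points that lie inside the sampling interval.

## 1. Introduction

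The telegraph process (Goldstein, 1951; Kac, 1974) is defined by
$$X(t)=\int_0^tV(s)\,ds,\qquad V(t)=V(0)(-1)^{N(t)},\tag{1.1}$$
where $N$ is a Poisson process and $V(0)$ is uniform on $\{-v,v\}$ and independent of $N$. We allow $N$ to have a deterministic measurable rate $\lambda(t)$. Explicit laws are available for a few non-constant rates (see Iacus, 2001; Angelani and Garra, 2019).

Inference on a constant rate from $X(\Delta),\dots,X(n\Delta)$ was studied by De Gregorio and Iacus (2008) and Iacus and Yoshida (2006). De Gregorio and Iacus (2007) estimated a change point of the rate as $\Delta\to0$. They place the change exactly at an observation time, and they use the indicators of the sampling intervals that contain a switch. The law of these indicators depends only on the integrals of $\lambda$ over the intervals. The same limitation affects sampled Poisson counts, and a sampled Brownian motion with time-dependent variance.

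Here we ask whether the positions of the telegraph process share this limitation: *how well can a change of rate hide between two observations?* Let $T=n\Delta$, let $P_\lambda$ be the law of the sample, and measure information by the Bhattacharyya divergence
$$\mathcal I_n(\lambda,\tilde\lambda)=-\log\int\sqrt{dP_\lambda\,dP_{\tilde\lambda}}.$$
We prove that for $n\ge2$, $x=L\Delta\ge1$ and all rates with values in $[0,L]$,
$$\mathcal I_n(\lambda,\tilde\lambda)\ \ge\ \frac{e^{-C\sqrt x}}{L}\left\{e^{-2x}\int_\Delta^{T-\Delta}(\lambda-\tilde\lambda)^2dt+e^{-4x}\int_{[0,\Delta]\cup[T-\Delta,T]}(\lambda-\tilde\lambda)^2dt\right\},\tag{1.2}$$
with an absolute constant $C$. We also prove that neither $2$ nor $4$ can be lowered.

A continuous record carries the information $\frac12\int_0^T(\sqrt\lambda-\sqrt{\tilde\lambda})^2dt$. For rates between $1/\Delta$ and $L$, this is within a factor $Cx$ of $L^{-1}\int_0^T(\lambda-\tilde\lambda)^2dt$. Sampling therefore causes no aliasing at any frequency, and (1.2) gives the exact exponential order of its worst-case cost.

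The proof goes through the inverse problem for a Dirac system, where uniqueness is classical (Gasymov and Levitan, 1966). The difficulty is the size of the stability constant, since any loss exponential in the potential would spoil the exponents. Hryniv (2011) proved Lipschitz stability on bounded sets of separated spectral data, without tracking the constant. Bessonov and Gubkin (2025) gave explicit estimates in terms of the Schur function, in weighted $L^1$ norms. For potentials bounded by $L$ on a unit interval, their weights cost a factor $e^{CL^2}$. We use the whole transfer matrix and obtain the constant $e^{C\sqrt L}$. To our knowledge this estimate and the two exponents are new.

Several ingredients are borrowed. The matrix $R$ of Section 3 is that of the method of spectral mappings (see Freiling and Yurko, 2001). Choosing between two factorizations according to the frequency is in the spirit of Deift and Zhou (1993). Theorem 2.1(ii) is a relative of the log-Hölder estimate of Craig and Simon (1983). Theorem 4.3 uses a deformation by squared eigenfunctions, as in Pöschel and Trubowitz (1987).

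Section 2 introduces the transfer matrix and its basic properties, and Section 3 proves the stability theorem. Section 4 contains (1.2) and its optimality. Section 5 applies these results to change point estimation.

## 2. Observation scheme and transfer matrix

The speed $v$ is known and the positions are observed without error. By a change of units we take $v=\Delta=1$, so that from now on $L\ge1$ stands for $L\Delta$. We call $[i-1,i]$ the $i$-th cell and put $\eta_i=X(i)-X(i-1)$.

The letters $c,C$ denote positive absolute constants, and matrices carry the operator norm. We set
$$\gamma=e^{-\sqrt L},$$
and we write $f\lesssim g$ for $f\le e^{C\sqrt L}g$. This notation absorbs fixed powers of $L$ and of $1/\gamma$. We denote by $H^2$ the Hardy space of the right half-plane, that is, the Laplace transforms of functions in $L^2(0,\infty)$.

Let $\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix}$. For a measurable $q:[0,1]\to[-L,L]$ and $0\le s\le t\le1$, the transfer matrix is defined by
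$$\partial_tM(s,t;z)=(z\sigma_3+q(t)\sigma_1)M(s,t;z),\qquad M(s,s;z)=I.\tag{2.1}$$
It is entire in $z$, real for real $z$, and has determinant one. Moreover $M(-z)=\sigma_1M(z)\sigma_1$, and reversing $q$ in time transposes $M$.

Let the indices $1,2$ stand for the velocities $+1,-1$. Let $y_j(t_1,\dots,t_m)$ be the displacement over $[s,t]$ of the path that starts with velocity $j$ and switches at $t_1<\dots<t_m$. Iterating (2.1) gives
$$M_{ij}(s,t;z)=\sum_{m\equiv i-j\ (\mathrm{mod}\ 2)}\ \int_{s<t_1<\dots<t_m<t}e^{zy_j(t_1,\dots,t_m)}\prod_{l=1}^m q(t_l)\,dt_l.\tag{2.2}$$
Since $y_j$ is affine with slope $\pm2$ in each $t_l$, we have
$$M=e^{z(t-s)\sigma_3}+M^\circ,\qquad M^\circ(z)=\int_{|y|<t-s}e^{zy}k(y)\,dy.$$
The entries of the $m$-th term of the matrix density $k$ are bounded by $L^m(t-s)^{m-1}/(m-1)!$.

A tilde marks the objects attached to a second function $\tilde q$. Replace the factors $q$ by $\tilde q$ one at a time in (2.2), and apply Minkowski's inequality in the other $m-1$ variables. This gives
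$$\|k-\tilde k\|_2\le C\,(1+L(t-s))\,e^{L(t-s)}\|q-\tilde q\|_{L^2(s,t)}.\tag{2.3}$$

If $q\ge0$ is the switching rate and $\Lambda=\int_s^tq$, then (2.2) says that
$$\mathbb E\big[e^{z(X(t)-X(s))};\,V(t)=i\ \big|\ V(s)=j\big]=e^{-\Lambda}M_{ij}(s,t;z).\tag{2.4}$$
For a constant rate $\ell$ on an interval of length $b$, the series sums to the classical formulas
$$k_{21}(y)=\frac\ell2I_0(w),\qquad k_{11}(y)=\frac{\ell^2(b+y)}2\,\frac{I_1(w)}{w},\qquad w=\ell\sqrt{b^2-y^2}.\tag{2.5}$$
Both $I_0(w)$ and $I_1(w)/w$ are at least $c\,e^w(1+w)^{-3/2}$.

We write $a=M_{11}$, $r=M_{21}/a$ and $r^*=M_{12}/a$. The first result collects the bounds needed later.

**Theorem 2.1.** *Let $|q|\le L$ and $z=p+i\xi$ with $p\ge0$.*

*(i) We have $e^{p(t-s)}\le|a|\le e^{(p+L)(t-s)}$, $\ \|M\|=\|M^{-1}\|\le2|a|$, and*
$$|r|^2,\ |r^*|^2\le\min\Big\{1-e^{-2L},\ \frac L{L+2p}\Big\}.$$

*(ii) The function $\xi\mapsto\log|a(\gamma+i\xi)|$ is Lipschitz with constant $6\sqrt L/\gamma$.*

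*(iii) For $(s,t)=(0,1)$, the $L^2$ norm of $M^\circ/a$ on the line $\operatorname{Re}z=\gamma$ is at most $CL^2$.*

*Proof.* (i) The upper bound on $|a|$ is Gronwall's inequality. By (2.1),
$$\partial_t(|a|^2-|M_{21}|^2)=2p(|a|^2+|M_{21}|^2),$$
so $|a|^2-|M_{21}|^2\ge e^{2p(t-s)}$. This gives the lower bound on $|a|$, and $|r|^2\le1-e^{-2L}$. Next, $\partial_tr=-2zr+q(1-r^2)$, whence
$$\partial_t|r|^2=-4p|r|^2+2q\operatorname{Re}(r)(1-|r|^2)\le2L-(2L+4p)|r|^2.$$
As $r=0$ at $t=s$, we get $|r|^2\le L/(L+2p)$. Time reversal gives the same bounds for $M_{12}$ and $r^*$. Finally $|M_{22}|\le(1+|M_{12}M_{21}|)/|a|\le|a|$, so all four entries are bounded by $|a|$.

(ii) Assume $s<t$, and put $\varpi(\theta)=r(s,\theta)\,r^*(\theta,t)$. From $M(s,t)=M(\theta,t)M(s,\theta)$ we obtain
$$a(s,t)=a(s,\theta)\,a(\theta,t)\,(1+\varpi(\theta)).\tag{2.6}$$
Since $\partial_zM(s,t)=\int_s^tM(\theta,t)\sigma_3M(s,\theta)\,d\theta$, it follows that
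$$F(z):=\frac{\partial_za}{a}=\int_s^t\frac{1-\varpi(\theta)}{1+\varpi(\theta)}\,d\theta.$$
By (i), $\operatorname{Re}F>0$ and $|F|\le(L+p)/p$ for $p>0$. The Schwarz–Pick lemma gives $|F'|\le\operatorname{Re}F/p$. Hence, for fixed $\xi$, the function $U(p)=p\operatorname{Re}F(p+i\xi)$ is nondecreasing, and
$$\frac{\sqrt L}2\,U(\sqrt\gamma)\le\int_{\sqrt\gamma}^1\frac{U(p)}p\,dp=\log\left|\frac{a(1+i\xi)}{a(\sqrt\gamma+i\xi)}\right|\le2L.$$
Thus $|F'|\le4\sqrt L/p^2$ for $p\le\sqrt\gamma$. Integrating over $[\gamma,\sqrt\gamma]$ and using $L\gamma\le1$, we find
$$|F(\gamma+i\xi)|\le\frac{2L}{\sqrt\gamma}+\frac{4\sqrt L}\gamma\le\frac{6\sqrt L}\gamma.$$

(iii) We use the nonlinear Plancherel identity
$$\int_{\mathbb R}\log|a(s,t;i\xi)|^2d\xi=\pi\int_s^tq^2$$
(see the appendix of Muscalu, Tao and Thiele, 2003, or Bessonov and Gubkin, 2025, Theorem 1.1). On the imaginary axis $|r|^2=1-|a|^{-2}\le\log|a|^2$. Also $r\in H^2$, because $e^{-z(t-s)}M_{21}\in H^2$ and $|e^{-z(t-s)}a|\ge1$. So $r$, and likewise $r^*$, has $L^2$ norm at most $\sqrt\pi L$ on $\operatorname{Re}z=\gamma$.

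By (2.1), $a(0,1)=e^{z+f}$ with $f=\int_0^1q(t)r(0,t)\,dt$. On the same line $\|f\|_2\le\sqrt\pi L^2$, and $|1-e^{-f}|\le|f|$ because $\operatorname{Re}f\ge0$. The entries of $M^\circ/a$ are
$$1-e^{-f},\qquad r^*,\qquad r,\qquad rr^*-e^{-z}a^{-1}(1-e^{-f}),$$
and (iii) follows. ∎

## 3. The stability properties of the transfer matrix

In this section $M$, $a$ and $k$ refer to the interval $[0,1]$. Let $e_1,e_2$ be the standard basis and $\mathbf e=e_1+e_2$. The matrices $G$ and $H$ in the next theorem will account for the fact that velocities are not observed. The case $G=H=I$ of part (a) is the stability estimate announced in the Introduction.

**Theorem 3.1.** *Let $|q|,|\tilde q|\le L$ and $\delta\ge0$. Let $G,H$ be real linear combinations of $I$ and $\sigma_1$ with*
$$\|G-I\|+\|H-I\|\le e^{-L/2}\delta.$$

*(a) If $\|k-H\tilde kG\|_2\le\delta$, then $\|q-\tilde q\|_2\le e^{C\sqrt L}\delta$.*

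*(b) If $\|(k-H\tilde k)\mathbf e\|_2\le\delta$, then $\|q-\tilde q\|_2\le e^{L+C\sqrt L}\delta$.*

*Proof.* Since $\|q-\tilde q\|_2\le2L$, we may assume $\delta\le1/4$. We prove (a) in four steps. The idea is to approximate a matrix $R$ by two entire functions, built from the two ends of the interval. Either error may be amplified exponentially, but the two amplification factors are reciprocal.

*Step 1: reduction to a matrix $R$.* For $t\in[0,1]$ put
$$A=M(0,t),\quad B=M(t,1),\quad\alpha=A_{11},\quad\beta=B_{11},\quad\phi=Ae_1,\quad\psi=B^{-1}e_2.$$
The matrix $\Phi=(\phi,\psi)$ solves the differential equation in (2.1), and $\det\Phi=a$. For $\operatorname{Re}z\ge0$ define
$$R=\Phi\tilde\Phi^{-1}.$$
Let $D=\operatorname{diag}(e^{-zt},e^{-z(1-t)})$. The entries of $(\Phi-\tilde\Phi)D$ belong to $H^2$, while $\tilde\Phi D$ is bounded and has determinant of modulus at least one. Hence $R-I\in H^2$, uniformly in $t$, and we can write
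$$R(t,z)-I=\int_0^\infty e^{-zy}\rho(t,y)\,dy,\qquad\rho(t,\cdot)\in L^2.$$
We set $\rho(t,y)=0$ for $y<0$.

The $(2,1)$ entry of $\partial_tR=(z\sigma_3+q\sigma_1)R-R(z\sigma_3+\tilde q\sigma_1)$ reads $\partial_tR_{21}=-2zR_{21}+qR_{11}-\tilde qR_{22}$. Therefore
$$R_{21}(1,z)-e^{-2z}R_{21}(0,z)=\int_0^1e^{-2z(1-t)}\big[q-\tilde q+q(R_{11}-1)-\tilde q(R_{22}-1)\big]dt.$$
Inverting the Laplace transform gives, for almost every $y\in(0,2)$,
$$\tfrac12(q-\tilde q)(1-y/2)=\rho_{21}(1,y)-\int_0^1(q\rho_{11}-\tilde q\rho_{22})(t,\,y-2+2t)\,dt.$$
Consequently
$$\|q-\tilde q\|_2\le CL\sup_t\|\rho(t,\cdot)\|_{L^2(0,2)}.\tag{3.1}$$
From now on $t$ is fixed.

*Step 2: localization in frequency.* Let $w=\gamma L^{-1/4}$ and $\Gamma(z)=e^{z^2/w^2}$. For $\omega\in\mathbb R$ define
$$J(\omega)=\int_{z=\gamma+i\xi}\Gamma(z-i\omega)\big(R(z)-I\big)d\xi-\int_{z=-\gamma+i\xi}\Gamma(z-i\omega)\big(\sigma_1R(-z)\sigma_1-I\big)d\xi.$$
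On any vertical line,
$$\int\Gamma(z-i\omega)e^{-zy}d\xi=\sqrt\pi\,w\,e^{-w^2y^2/4-i\omega y}.$$
So $J$ is the Fourier transform of an $L^2$ function that equals $\sqrt\pi we^{-w^2y^2/4}\rho(t,y)$ for $y>0$. The second integral contributes only to $y<0$. By Plancherel's theorem,
$$\|\rho(t,\cdot)\|_{L^2(0,2)}\lesssim\|J\|_2.\tag{3.2}$$

Call a matrix function $P$ admissible if it is entire, bounded on $|\operatorname{Re}z|\le\gamma$, real on the real axis, and satisfies $P(-z)=\sigma_1P(z)\sigma_1$. By Cauchy's theorem, $J(\omega)$ does not change when $I$ is replaced by $P(z)$ in both integrals. The symmetries then give
$$\|J(\omega)\|\le2\int_{\mathbb R}e^{\sqrt L(1-u^2)}\|(R-P)(\gamma+i\xi)\|\,d\xi,\qquad u=\frac{\xi-\omega}\gamma.\tag{3.3}$$
We are free to choose a different $P$ for each $\omega$.

*Step 3: two approximations.* All estimates are now on the line $\operatorname{Re}z=\gamma$. By (2.6) and Theorem 2.1(i), $|\alpha\beta|\lesssim|a|\le2|\alpha\beta|$, and likewise with tildes. The rows of $\tilde\Phi^{-1}$ have norms $|\tilde\psi|/|\tilde a|\lesssim1/|\tilde\alpha|$ and $|\tilde\phi|/|\tilde a|\lesssim1/|\tilde\beta|$. Hence, for every matrix $P$,
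$$\|P-R\|\lesssim\frac{|P\tilde\phi-\phi|}{|\tilde\alpha|}+\frac{|P\tilde\psi-\psi|}{|\tilde\beta|}.\tag{3.4}$$

The hypotheses and the Cauchy–Schwarz inequality give
$$\|M-H\tilde MG\|\le C\delta.\tag{3.5}$$
By Theorem 2.1(i), this forces $c\le|a/\tilde a|\le C$. Thus $|\alpha\beta|\lesssim|\tilde\alpha\tilde\beta|\lesssim|\alpha\beta|$.

If $t\le1/2$, both $|\alpha|$ and $|\tilde\alpha|$ lie in $[1,e^{(1+L)/2}]$. If $t\ge1/2$, both $|\beta|$ and $|\tilde\beta|$ do. With $W=|\alpha/\tilde\beta|$, we obtain in either case
$$|\alpha/\tilde\alpha|+|\beta/\tilde\beta|\lesssim e^{L/2},\qquad|\beta/\tilde\alpha|\lesssim W^{-1}.\tag{3.6}$$

Let $(G_0,H_0)$ be either $(G,H)$ or $(I,I)$, and put
$$\kappa=\|G_0-I\|+\|H_0-I\|,\qquad E=M-H_0\tilde MG_0.$$
The functions
$$P=AG_0^{-1}\tilde A^{-1},\qquad Q=B^{-1}H_0\tilde B$$
are admissible. Using $M=BA$ and the linearity of the adjugate on $2\times2$ matrices, we compute
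$$\begin{aligned}
P\tilde\phi&=AG_0^{-1}e_1,&\qquad P\tilde\psi&=\frac{B^{-1}H_0e_2-A\,(\operatorname{adj}E)\,H_0e_2}{\det(G_0H_0)},\\
Q\tilde\psi&=B^{-1}H_0e_2,&Q\tilde\phi&=AG_0^{-1}e_1-B^{-1}EG_0^{-1}e_1.
\end{aligned}$$
Since $\|A\|\le2|\alpha|$ and $\|B^{-1}\|\le2|\beta|$, the bounds (3.4) and (3.6) yield
$$\|P-R\|\lesssim\kappa e^{L/2}+W\|E\|,\qquad\|Q-R\|\lesssim\kappa e^{L/2}+W^{-1}\|E\|.\tag{3.7}$$

*Step 4: the choice at each frequency.* In (3.3) use $P$ if $W(\gamma+i\omega)\le1$, and use $Q$ otherwise. By Theorem 2.1(ii), the selected factor $W^{\pm1}$ is at most $e^{12\sqrt L|u|}$ at the point $\gamma+i\xi$. We also note that
$$e^{\sqrt L(1+18|u|-u^2)}\lesssim e^{-u^2/2}.$$

Let $\Omega=\{\omega:|\tilde a(\gamma+i\omega)|>6\}$. On this set $|\tilde M^\circ_{11}/\tilde a|=|1-e^z/\tilde a|\ge1/2$, so Theorem 2.1(iii) shows that $\Omega$ has measure at most $CL^4$. For $\omega\in\Omega$ take $(G_0,H_0)=(G,H)$. Then (3.3), (3.5) and (3.7) give $\|J(\omega)\|\lesssim\delta$.

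For $\omega\notin\Omega$ take $(G_0,H_0)=(I,I)$. Then $\kappa=0$ and
$$\|E\|\le\|M^\circ-H\tilde M^\circ G\|+C\delta\|\tilde M^\circ\|.$$
By Plancherel's theorem and Theorem 2.1(iii), the function $g=\|E\|/|\tilde a|$ satisfies $\|g\|_2\le CL^2\delta$. Theorem 2.1(ii) gives $|\tilde a(\gamma+i\xi)|\le6e^{6\sqrt L|u|}$. Hence
$$\|J(\omega)\|\lesssim\int e^{-(\xi-\omega)^2/(2\gamma^2)}g(\gamma+i\xi)\,d\xi.$$
Young's inequality and the bound on $\Omega$ now give $\|J\|_2\lesssim\delta$. Together with (3.1) and (3.2), this proves (a).

*Proof of (b).* We repeat the argument with $\phi=A\mathbf e$ and $\tilde\phi=\tilde A\mathbf e$. Now $\det\tilde\Phi=\tilde a(1+\tilde r^*)$. By Theorem 2.1(i), $|1+\tilde r^*|\ge e^{-2L}/2$ in the right half-plane, and $|1+\tilde r^*|\gtrsim1$ on $\operatorname{Re}z=\gamma$. So Steps 1 and 2 and inequality (3.4) remain valid.

We use only $Q$, for which
$$Q\tilde\phi-\phi=B^{-1}(H_0\tilde M-M)\mathbf e,\qquad Q\tilde\psi-\psi=B^{-1}(H_0-I)e_2.$$
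As $\|B^{-1}\|\le Ce^L$ and $|\tilde\alpha|,|\tilde\beta|\ge1$, we get
$$\|Q-R\|\lesssim e^L\big(\|H_0-I\|+|(M-H_0\tilde M)\mathbf e|\big).$$
For $\omega\in\Omega$ take $H_0=H$, so that the bracket is at most $C\delta$. For $\omega\notin\Omega$ take $H_0=I$, so that the bracket equals $|\tilde a|g$ with $\|g\|_2\le CL^2\delta$. As in Step 4, $\|J\|_2\lesssim e^L\delta$. ∎

## 4. Information bounds

We first prove (1.2), in the units $v=\Delta=1$.

**Theorem 4.1.** *Let $n\ge2$ and let $\lambda,\tilde\lambda:[0,n]\to[0,L]$ be measurable. Then*
$$\mathcal I_n(\lambda,\tilde\lambda)\gtrsim e^{-2L}\int_1^{n-1}(\lambda-\tilde\lambda)^2dt+e^{-4L}\int_{[0,1]\cup[n-1,n]}(\lambda-\tilde\lambda)^2dt.$$

*Proof.* Let $Z_i=(\eta_j:\ |j-i|\le1,\ 1\le j\le n)$. Let $\varepsilon_i$ be the Hellinger distance between its two laws, normalized so that their affinity is $1-\varepsilon_i^2/2$.

Both laws are symmetric, so $\varepsilon_i$ is also the distance between the laws of the unordered pair $\{Z_i,-Z_i\}$. This pair depends only on the switching times in the cells involved. The pairs with $i$ in one residue class modulo 3 are therefore independent. Averaging the data processing inequality over the three classes gives
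$$\mathcal I_n(\lambda,\tilde\lambda)\ge\frac16\sum_{i=1}^n\varepsilon_i^2.\tag{4.1}$$

Fix $1<i<n$ and translate the $i$-th cell to $[0,1]$, measuring $X$ from its left end. Write $q,\tilde q$ for the two rates on this cell, $\Lambda,\tilde\Lambda$ for their integrals, $Z_i=(\eta_-,\eta,\eta_+)$ and $\varepsilon=\varepsilon_i$. We claim that
$$\|q-\tilde q\|_2\lesssim e^L\varepsilon.\tag{4.2}$$
We may assume $\varepsilon\le e^{-L/2}$. For every function $f$ of $Z_i$, the Cauchy–Schwarz inequality gives
$$|\mathbb Ef-\tilde{\mathbb E}f|\le\varepsilon\big((\mathbb Ef^2)^{1/2}+(\tilde{\mathbb E}f^2)^{1/2}\big).\tag{4.3}$$

Given the velocity on $[0,1]$, the variables $\eta_-$ and $\eta_+$ are independent, with means $m_-V(0)$ and $m_+V(1)$, where
$$m_-=\int_{-1}^0e^{-2\int_s^0\lambda}ds,\qquad m_+=\int_1^2e^{-2\int_1^s\lambda}ds,\qquad\frac1{3L}\le m_\pm\le1.$$
Let $S(m)=\frac{1+m}2I+\frac{1-m}2\sigma_1$, a symmetric matrix with eigenvalues $1$ and $m$. Put
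$$\vartheta=e^{\Lambda-\tilde\Lambda},\qquad G=S(\tilde m_-/m_-),\qquad H=\vartheta\,S(\tilde m_+/m_+).$$

The event $\{|\eta|=1\}$ is the absence of switches in the cell. Its indicator, multiplied by $1$ or by $\eta\eta_\pm$, has mean $e^{-\Lambda}$ or $m_\pm e^{-\Lambda}$ respectively. We apply (4.3) to these three functions and use $e^{-\tilde\Lambda/2}\le e^{-\Lambda/2}+\varepsilon$. This gives
$$|1-\vartheta|,\ \ |m_\pm-\vartheta\tilde m_\pm|\ \le\ 2\varepsilon e^{\Lambda/2}+\varepsilon^2e^\Lambda\le3\varepsilon e^{L/2},$$
and therefore
$$\|G-I\|+\|H-I\|\le CLe^{L/2}\varepsilon.\tag{4.4}$$

Next we bound the density of $\eta$ on $(-1,1)$. Adding a switch at time $s$ changes $\eta$ into $2X(s)-X(1)$. As a function of $s$, this has slope $\pm2$ on each of $N(1)+1$ pieces. By Mecke's formula, for a Borel set $\mathcal A\subset(-1,1)$,
$$\mathbb P(\eta\in\mathcal A)\le\mathbb E\big[N(1)\mathbf 1_{\mathcal A}(\eta)\big]=\mathbb E\int_0^1q(s)\mathbf 1_{\mathcal A}(2X(s)-X(1))\,ds\le L^2|\mathcal A|.\tag{4.5}$$

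Let $\pi(y)=\frac12(1+y,1-y)^{\mathsf T}$. For bounded $f$ vanishing outside $(-1,1)$, formula (2.4) gives
$$2\,\mathbb E\big[\pi(\eta_+)\pi(\eta_-)^{\mathsf T}f(\eta)\big]=e^{-\Lambda}\int S(m_+)k(y)S(m_-)f(y)\,dy.$$
By (4.3), (4.5) and duality in $L^2(-1,1)$,
$$\big\|e^{-\Lambda}S(m_+)kS(m_-)-e^{-\tilde\Lambda}S(\tilde m_+)\tilde kS(\tilde m_-)\big\|_2\le CL\varepsilon.$$
Hence $\|k-H\tilde kG\|_2\le CL^3e^L\varepsilon$. In view of (4.4), Theorem 3.1(a) applies with $\delta=CL^3e^L\varepsilon$, and (4.2) follows.

In the first cell $\eta_-$ is missing. We take $G=I$ and define $H$ as before, so that (4.4) still holds. The identity
$$2\,\mathbb E[\pi(\eta_+)f(\eta)]=e^{-\Lambda}\int S(m_+)k(y)\mathbf e\,f(y)\,dy$$
gives in the same way $\|(k-H\tilde k)\mathbf e\|_2\le CL^2e^L\varepsilon_1$. Theorem 3.1(b) then yields $\|q-\tilde q\|_2\lesssim e^{2L}\varepsilon_1$.

The last cell is treated by time reversal, since $V(n-t)$ is a process of the form (1.1) with rate $\lambda(n-t)$. Inserting these bounds into (4.1) completes the proof. ∎

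**Remark 4.1.** In particular, the joint law of two positions $X(\Delta),X(2\Delta)$ determines a bounded rate almost everywhere on $[0,2\Delta]$. One position does not suffice, because $\lambda(t)$ and $\lambda(\Delta-t)$ give the same law to $X(\Delta)$.

We now show that both exponents are optimal. For the exponent 2 it is enough to reflect a short perturbation about the midpoint of a cell.

**Theorem 4.2.** *Let $L\ge8$ and $\ell=L-1$. Let $q:[0,1]\to[\ell,L]$ equal $\ell$ outside $[\frac12-\frac2L,\frac12+\frac2L]$, and let $\tilde q(t)=q(1-t)$. Suppose that $(\lambda,\tilde\lambda)$ is a translate of $(q,\tilde q)$ on $m$ cells, and that $\lambda=\tilde\lambda$ on the others. Then*
$$\mathcal I_n(\lambda,\tilde\lambda)\le C\,m\,e^{-2L}\|q-\tilde q\|_2^2.$$

*Proof.* Write $M=UYU$, where $Y$ is the transfer matrix over the central interval and $U$ is the transfer matrix over each outer interval. Then $U=U^{\mathsf T}$ and $\tilde M=UY^{\mathsf T}U$. Every antisymmetric $2\times2$ matrix $K$ satisfies $UKU^{\mathsf T}=(\det U)K=K$. Hence
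$$M-\tilde M=Y-Y^{\mathsf T}.$$
It follows that $k_{11}=\tilde k_{11}$, and that $k_{21}-\tilde k_{21}$ vanishes for $|y|>4/L$. By (2.3) on the central interval, $\|k_{21}-\tilde k_{21}\|_2\le C\|q-\tilde q\|_2$. Since $q\ge\ell$, formulas (2.2) and (2.5) give $k_{21}(y)\ge ce^L$ for $|y|\le4/L$.

Also $\Lambda=\tilde\Lambda\ge\ell$. By (2.4), the $\chi^2$ divergence between the two laws of $(V(0)X(1),V(0)V(1))$ is therefore
$$e^{-\Lambda}\int\frac{(k_{21}-\tilde k_{21})^2}{k_{21}}\,dy\le Ce^{-2L}\|q-\tilde q\|_2^2.$$
The variable $V(0)$ and the pairs $(V(i-1)\eta_i,\,V(i-1)V(i))$ are independent, and together they determine the sample. The Bhattacharyya divergence is additive over independent components and is bounded by the $\chi^2$ divergence. The claim follows. ∎

**Theorem 4.3.** *For all sufficiently large $L$ and every $n$, there are rates $\lambda,\tilde\lambda$ with values in $[1,L]$, equal outside the first cell, such that $\|\lambda-\tilde\lambda\|_2>0$ and*
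$$\mathcal I_n(\lambda,\tilde\lambda)\lesssim e^{-4L}\|\lambda-\tilde\lambda\|_2^2.$$
*The same holds for the last cell.*

*Proof.* By time reversal we need only consider the first cell. Let $\ell=L-1$ and $\nu=\sqrt L$. Let $q=2$ on $[0,\tau]$ and $q=\ell$ on $(\tau,1]$, with $\tau$ to be chosen. Solve
$$f_0'=qf_0-\nu g_0,\qquad g_0'=\nu f_0-qg_0,\qquad f_0(0)=1,\quad g_0(0)=0.$$
In polar coordinates $(f_0,g_0)=\varrho(\cos\theta,\sin\theta)$, this system reads
$$\theta'=\nu-q\sin2\theta,\qquad\varrho'=q\varrho\cos2\theta.$$
Choose $\tau$ as the time at which $\theta$ reaches the value $\theta^*\in(\pi/4,\pi/2)$ with $\sin2\theta^*=\nu/\ell$. Before that time $\theta'\ge\nu-2$, so $\tau\le2/\sqrt L$ for large $L$. After it, $\theta$ is constant and $\varrho$ decays at the rate $\sqrt{\ell^2-L}\in[L-2,L]$.

Put $h=f_0^2-g_0^2=\varrho^2\cos2\theta=(f_0g_0)'/\nu$. Then
$$\varrho(1)\lesssim e^{-L},\qquad\Big|\int_0^1h\Big|\le\varrho(1)^2,\qquad\|h\|_2^2\ge c/L.\tag{4.6}$$
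We compare $q$ with $q+\epsilon h$, which takes values in $[1,L]$ for small $\epsilon$. A dot denotes the derivative in $\epsilon$ at zero.

Let $f$ and $g$ be the sum and the difference of the components of $M(0,t;z)\mathbf e/2$. They satisfy
$$f'=qf+zg,\qquad g'=zf-qg,\qquad f(0)=1,\quad g(0)=0.$$
By (2.4), $e^{-\Lambda}f(1)=\mathbb Ee^{z\eta_1}$ and $e^{-\Lambda}g(1)=\mathbb E[V(1)e^{z\eta_1}]$. For $\operatorname{Re}z>0$ set
$$K_1=\frac{zf_0g+\nu g_0f}{z^2+\nu^2},\qquad K_2=\frac{zg_0f-\nu f_0g}{z^2+\nu^2}.$$
Direct computation gives
$$K_1'=f_0f,\qquad K_2'=g_0g,\qquad\nu K_1+zK_2=g_0f,\qquad zK_1-\nu K_2=f_0g.$$
These identities show that $(f_0K_1,g_0K_2)$ solves the variational equations $\dot f'=q\dot f+z\dot g+hf$ and $\dot g'=z\dot f-q\dot g-hg$, with zero initial data. Hence
$$\dot f=f_0K_1,\qquad\dot g=g_0K_2.\tag{4.7}$$

The law of $(\eta_1,V(1))$ has two atoms of mass $e^{-\Lambda}/2$, and densities $p_\pm$ on $\{V(1)=\pm1\}$ with $p_+(y)=p_-(-y)$. Each of $z/(z^2+\nu^2)$ and $\nu/(z^2+\nu^2)$ has the form $\int_{-\infty}^0e^{zy}b(y)\,dy$ with $|b|\le1$. Inverting (4.7) at $t=1$ therefore gives
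$$\Big|\dot p_\pm(y)+p_\pm(y)\int_0^1h\Big|\le C\varrho(1)^2\,\mathbb P(\eta_1\ge y).$$
By (4.6) and symmetry, the Fisher information of $(\eta_1,V(1))$ at $\epsilon=0$ satisfies
$$\mathcal F\le C\varrho(1)^4\Big(1+\sum_\pm\int_0^1\frac{\mathbb P(\eta_1\ge y)^2}{p_\pm(y)}\,dy\Big).\tag{4.8}$$

Let $0\le y<1$. For real $z\ge0$, Gronwall's inequality gives
$$\mathbb Ee^{z\eta_1}\le\exp\int_0^1\big(\sqrt{z^2+q^2}-q\big)dt\le\exp\Big(z\tau+\frac{z^2}{2\ell}\Big).$$
Taking $z=\ell y$, we get $\mathbb P(\eta_1\ge y)\lesssim e^{-\ell y^2/2}$.

To bound $p_\pm$ from below, keep only the paths with $V(0)=1$ and no switch in $[0,\tau]$. They have probability $e^{-2\tau}/2$. On the remaining interval apply (2.4) and (2.5) with length $1-\tau$ and displacement $y-\tau$. Here $1+y-2\tau\ge1/2$ and
$$w=\ell\sqrt{(1-y)(1+y-2\tau)}\ge\ell(1-y^2-2\tau),$$
so $p_\pm(y)\gtrsim e^{-\ell y^2}$. From (4.6) and (4.8) we conclude that $\mathcal F\lesssim e^{-4L}\|h\|_2^2$.

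The densities are bounded away from zero, and by (2.2) they are differentiable in $\epsilon$ in the supremum norm. So the $\chi^2$ divergence between the two laws of $(\eta_1,V(1))$ is $\epsilon^2(\mathcal F+o(1))$. The sample is a function of this pair and of the later switching times, which are independent of it and have the same law under both rates. Any sufficiently small $\epsilon>0$ gives the result. ∎

**Remark 4.2.** Theorems 4.1–4.3 determine the worst-case loss of information up to the factor $e^{O(\sqrt L)}$. We do not know whether this factor can be replaced by a power of $L$.

## 5. Application to change point estimation

We consider a single trajectory whose rate follows the same unknown pattern in every sampling interval. An example is an intra-week pattern seen only through weekly positions. The indicators $\mathbf 1_{\{|\eta_i|<1\}}$ are then independent and identically distributed, and their law reveals only the mean rate.

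Let $\mathcal S_L$ be the class of non-constant, $1$-periodic step functions with values in $[0,L]$, whose jumps have modulus at least $1$ and are at least $1/L$ apart. Let $\Theta(\lambda)\subset\mathbb R/\mathbb Z$ be the set of change points of $\lambda$. Their number and the levels are unknown. With $d_H$ the Hausdorff distance, define
$$\mathcal R(n,L)=\inf_{\hat\Theta}\ \sup_{\lambda\in\mathcal S_L}\mathbb E_\lambda\,d_H\big(\hat\Theta,\Theta(\lambda)\big),$$
where the infimum is over all estimators based on $X(1),\dots,X(n)$.

**Theorem 5.1.** *For $n\ge3$ and $L\ge8$,*
$$c\,\min\Big\{\frac1L,\ \frac{e^{2L}}n\Big\}\ \le\ \mathcal R(n,L)\ \le\ e^{C\sqrt L}\,\frac{e^{2L}\log n}n.$$

*Proof.* All norms are taken over one period. Suppose that a change point of $\lambda\in\mathcal S_L$ is at distance $d$ from $\Theta(\tilde\lambda)$. Within distance $\min(d,1/L)\ge d/L$ of that point, $\tilde\lambda$ is constant, while $\lambda$ takes two values that differ by at least one. Hence
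$$d_H\big(\Theta(\lambda),\Theta(\tilde\lambda)\big)\le2L\|\lambda-\tilde\lambda\|_2^2,\qquad\lambda,\tilde\lambda\in\mathcal S_L.\tag{5.1}$$

A function in $\mathcal S_L$ has at most $L$ change points per period. By discretizing locations and levels, we find a subset $\mathcal N\subset\mathcal S_L$ that is $n^{-2}$-dense in $L^1$ and satisfies $\log|\mathcal N|\le CL\log(nL)$. Let $\hat\lambda$ maximize the likelihood of the sample over $\mathcal N$, and put $\hat\Theta=\Theta(\hat\lambda)$.

For $\lambda,\tilde\lambda\in\mathcal N$, Markov's inequality and Theorem 4.1 give
$$\mathbb P_\lambda(\hat\lambda=\tilde\lambda)\le e^{-\mathcal I_n(\lambda,\tilde\lambda)}\le e^{-b_n\|\lambda-\tilde\lambda\|_2^2},\qquad b_n=(n-2)e^{-2L-C\sqrt L}.$$
A union bound yields $\mathbb E_\lambda\|\hat\lambda-\lambda\|_2^2\le(1+\log|\mathcal N|)/b_n$. By (5.1), the upper bound holds for $\lambda\in\mathcal N$.

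Now replace a general $\lambda\in\mathcal S_L$ by a nearest element of $\mathcal N$. By coupling the Poisson processes, the law of the sample changes by at most $1/n$ in total variation. By (5.1), the set of change points moves by at most $2L^2n^{-2}$. Since $d_H\le1/2$, the upper bound follows.

For the lower bound let $d=\min\{1/(2L),\,e^{2L}/n\}$, and define on one period
$$\lambda=L-1+\mathbf 1_{[\frac12-\frac1{2L}-d,\ \frac12+\frac1{2L}]},\qquad\tilde\lambda(t)=\lambda(1-t).$$
Both rates belong to $\mathcal S_L$. Their sets of change points are at distance $d$, and $\|\lambda-\tilde\lambda\|_2^2=2d$. Theorem 4.2 gives $\mathcal I_n(\lambda,\tilde\lambda)\le C$. Le Cam's two-point bound then yields
$$\mathcal R(n,L)\ge\frac d2\int\min(dP_\lambda,dP_{\tilde\lambda})\ge\frac d4\,e^{-2\mathcal I_n(\lambda,\tilde\lambda)}\ge cd.\qquad∎$$

We return to the original units.

**Corollary 5.1.** *For a fixed value of $L\Delta\ge8$, the change points inside the sampling interval can be estimated with error $O(\Delta\,n^{-1}\log n)$. If $L\Delta=\kappa\log n$ for a fixed $\kappa>0$, the minimax error is*
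$$\Delta\,n^{-\max(1-2\kappa,\,0)+o(1)}.$$

**Remark 5.1.** For fixed $L\Delta$, the same two-point argument shows that a continuous record cannot give an error of smaller order than $\Delta/n$. One position per period thus attains the continuous-time rate, up to a logarithm that we have not tried to remove. Polynomial accuracy is lost when the number of switches per sampling interval is allowed to reach $\frac12\log n$.
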